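\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage[round,semicolon]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{observation}[lemma]{Observation}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\NP}{\textsf{NP}}
\newcommand{\Pol}{\textsf{P}}
\newcommand{\tw}{\mathsf{tw}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mms}{\mathtt{mms}}
\newcommand{\tr}[1]{\langle #1\rangle}
\newcommand{\Prop}{\textsc{Prop}}
\newcommand{\MMS}{\textsc{MMS}}
\newcommand{\CEF}{\textsc{Complete-EF}}
\newcommand{\POEF}{\textsc{PO-EF}}

\begin{document}
\title{Compact Fair Division with Few Agents:\\ A Dichotomy for Minor-Closed Classes}
\author{Claude}
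\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of dividing the vertices of a graph fairly among agents with additive, non-negative integer valuations, so that every bundle is $(\alpha,\beta)$-compact: the subgraph it induces is covered by $\alpha$ balls of radius $\beta$. For fixed $\alpha$, $\beta$ and a fixed number of agents, Madathil (2023) gave pseudo-polynomial algorithms on graphs of bounded treewidth and, as a consequence, on graphs that exclude an apex minor. We give such algorithms on every class that excludes a \emph{2-apex} minor, for example on $K_6$-minor-free graphs. They handle proportionality, maximin fairness, and envy-freeness with completeness or Pareto-optimality. For $\beta\ge2$, we show that on every other minor-closed class all four problems are strongly \NP-hard with two agents. The algorithms extend to strongly compact bundles, which answers a question of Madathil, and the hardness extends to them for $\beta\ge4$. On graphs of bounded treewidth, we also reduce the exponent of the number of items in the runtime to an absolute constant.
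\end{abstract}

\section{Introduction}

Suppose that $m$ indivisible items form the vertices of a graph, and that $n$ agents are to share them. The edges tell us which items are related, and an agent would like her items to belong together. \citet{BCEIP} expressed this wish by requiring connected bundles. \citet{Mad} proposed \emph{compact} bundles instead: a bundle may consist of a few pieces, but each piece must have small radius.

The main algorithmic theorem of \citet[Theorem~6.1]{Mad} finds fair compact allocations in time
\begin{equation}\label{eq:old}
(\tw+n)^{\cO(\tw+n)}\cdot\beta^{\cO(\tw)}\cdot m^{\cO(\alpha n)}\cdot W^{\cO(n^2)}.
\end{equation}
Here $\tw$ is the treewidth of the graph, $\alpha$ and $\beta$ bound the number and the radius of the pieces, and $W$ bounds an agent's total value. The theorem also yields algorithms for planar graphs and other apex-minor-free classes, because balls of bounded radius in those classes have bounded treewidth. By a theorem of \citet{Epp}, no other minor-closed class has this property. A grid with one universal vertex, for instance, has radius one and large treewidth.

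We show that tractability nevertheless extends further, and we determine where it ends. Informally, a region of large treewidth does no harm when all short paths from it to the centres of the bundles pass through one vertex, since only the owner of that vertex can use the region. Hardness begins when two agents can enter such a region independently.

\subsection{Our Contribution}

We classify the minor-closed classes on which compact fair division with few agents is tractable, we extend the algorithms to strongly compact bundles, and we improve the runtime~\eqref{eq:old}. The definitions in the next paragraph and in Section~\ref{sec:model} are those of \citet{Mad}.

\paragraph*{Compact graphs.} Let $\alpha\ge1$ and $\beta\ge0$ be integers. A graph $F$ is \emph{$(\alpha,\beta)$-compact} if it has a set $C$ of at most $\alpha$ vertices, called centres, such that every vertex is within distance $\beta$ of $C$. It is \emph{strongly $(\alpha,\beta)$-compact} if $V(F)$ is a union of $\alpha$ sets, each consisting of vertices that are pairwise within distance $\beta$ in $F$. The empty graph has both properties.

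\subsubsection{The Model}\label{sec:model}

An instance consists of an $m$-vertex graph $G$, the agents $[n]=\{1,\dots,n\}$, and an additive valuation $v_i$ for each agent $i$. \textbf{Throughout, all values are non-negative integers.} We assume $m\ge2$ and put $W=\max\{2,\max_i v_i(V(G))\}$.

\paragraph*{Feasible allocations.} An allocation $\pi$ gives the agents pairwise disjoint bundles $\pi(1),\dots,\pi(n)\subseteq V(G)$; items may remain unallocated. In the \emph{compact setting}, a bundle $B$ is \emph{feasible} if $G[B]$ is $(\alpha,\beta)$-compact. In the \emph{strong setting}, it is feasible if $G[B]$ is strongly $(\alpha,\beta)$-compact. An allocation is feasible if all its bundles are.

\paragraph*{Fairness and efficiency.} An allocation $\pi$ is \emph{proportional} if $v_i(\pi(i))\ge v_i(V(G))/n$ for all $i$, and \emph{envy-free} if $v_i(\pi(i))\ge v_i(\pi(j))$ for all $i,j$. It is \emph{maximin fair} if $v_i(\pi(i))\ge\mms_i$ for all $i$, where
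\[
\mms_i=\max_{\phi\text{ feasible}}\ \min_{j\in[n]}v_i(\phi(j)).
\]
It is \emph{complete} if it allocates every item. It is \emph{Pareto-optimal} if no allocation, feasible or not, is at least as good for every agent and better for some agent.

\paragraph*{Computational questions.} The problems \Prop, \MMS, \CEF\ and \POEF\ ask whether some feasible allocation is, respectively, proportional, maximin fair, complete and envy-free, or Pareto-optimal and envy-free. We call them \emph{the four problems}. Envy-freeness alone is achieved by the empty allocation. In runtimes we write
\[
\nu=n\ \text{ for \Prop\ and \MMS},\qquad \nu=n^2\ \text{ for \CEF\ and \POEF}.
\]

\subsubsection{Our Results}

A graph is \emph{apex} (respectively \emph{2-apex}) if it can be made planar by deleting at most one vertex (respectively two vertices). Table~\ref{tab} gives an overview. We begin with hardness.
\begin{enumerate}
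\item Fix $\alpha\ge1$, and fix $\beta\ge2$ in the compact setting or $\beta\ge4$ in the strong setting. The four problems are strongly \NP-hard on 2-apex graphs with two agents (Theorems~\ref{thm:hard} and~\ref{thm:hardmms}).
\end{enumerate}
The algorithms work for all $\alpha\ge1$ and $\beta\ge0$.
\begin{enumerate}\setcounter{enumi}{1}
\item \textbf{Main result.} Fix $\alpha$, $\beta$ and a 2-apex graph $H$. In both settings, the four problems can be solved on $H$-minor-free graphs in time $m^{\cO(n)}W^{\cO(\nu)}$ (Theorem~\ref{thm:main}). This covers $K_6$-minor-free graphs, and hence all apex graphs, as well as $K_{4,t}$-minor-free graphs for each fixed $t$. Together with the first result, it gives a dichotomy for minor-closed classes in the stated ranges of $\beta$ (Corollary~\ref{cor:dich}). In the compact setting, the remaining values $\beta\le1$ admit the same runtime on all graphs (Observation~\ref{obs:small}).
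\item On graphs of treewidth $\tw$, the four problems can be solved in the compact setting in time
\[
(n(\beta+2))^{\cO(\tw+1)}\cdot(\alpha+1)^{\cO(n)}\cdot W^{\cO(\nu)}\cdot m^{\cO(1)},
\]
and in the strong setting in time $f(\tw,\alpha,\beta)^n\, W^{\cO(\nu)}m^{\cO(1)}$ for a computable function $f$ (Theorem~\ref{thm:tw}). Compared with~\eqref{eq:old}, the first bound has no factor $m^{\cO(\alpha n)}$ or $\tw^{\cO(\tw)}$, and for \Prop\ and \MMS\ the exponent of $W$ is linear in $n$.
\end{enumerate}
The results for the strong setting answer the first question in the concluding section of \citet{Mad}.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Minor-closed class & Compact setting & Strong setting\\ \hline
omits an apex graph & pseudo-polynomial \citep{Mad} & \textbf{pseudo-polynomial}\\
omits a 2-apex graph & \textbf{pseudo-polynomial} & \textbf{pseudo-polynomial}\\
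contains all 2-apex graphs & \textbf{strongly NP-hard} for $\beta\ge2$ & \textbf{strongly NP-hard} for $\beta\ge4$\\ \hline
\end{tabular}
\caption{Complexity for fixed $\alpha$, $\beta$ and $n$. The hardness results are for $n=2$. Bold entries are proved in this paper, for each of the four problems.}\label{tab}
\end{table}

\paragraph*{Techniques.} The algorithm behind~\eqref{eq:old} decides whether prescribed bundle values can be attained exactly. On apex graphs that task is strongly \NP-hard even for one agent (Remark~\ref{rem:exact}), so we compute less: each feasible allocation is represented by some feasible allocation that extends it. After guessing the centres, we partition the graph into \emph{zones}. Each zone has a \emph{gate}, through which all short paths from the zone to the centres must pass. The owner of a gate may take everything in its zone that she can reach, so only the gates require decisions. We prove that contracting the zones leaves a graph of bounded treewidth. For the strong setting, we show that in a minor-free graph all the required pairwise distances in a bundle are certified by a bounded number of \emph{hubs}, which then take the place of the centres.

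\subsection{Related Work}

The work closest to ours is that of \citet{Mad}. We borrow from it the plan of guessing the centres, discarding distant vertices, and recording bundle values in a dynamic program. For connected bundles, \citet{DEGHO} studied fair division under parameters such as treewidth and cliquewidth, and \citet{BDDHS} recently studied welfare maximisation. In districting, \citet{CCDGHY} gave approximation algorithms for packing subgraphs of bounded radius. For radius greater than one, their algorithms apply to apex-minor-free graphs and again rely on bounded local treewidth.

Our treewidth bound (Lemma~\ref{lem:robust}) is a fault-tolerant analogue of the theorem of \citet{Epp}; see \citet{HW} for polynomial bounds in that theorem. We derive it from the Flat Wall Theorem \citep{RS,GT}. The relation between the apices of a flat wall and those of the excluded minor appears in \citet{GT}, and our recursion on subgrids resembles the simple proof of Eppstein's theorem in \citet{HW}. Gates are a length-bounded version of dominators in flow graphs \citep{LT}. Distance labels are a standard tool in dynamic programs for distance domination \citep{DFHT}. Our greedy choice of hubs is in the spirit of the progressive algorithms of \citet{FPST}; weak colouring numbers are combined with sunflowers in a related way by \citet{BP}. Finally, letting two connected sets compete for the variables of a formula is an idea from the hardness of finding disjoint connected subgraphs \citep{HPW}.

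\section{Preliminaries}

\paragraph*{Graphs.} Graphs are finite, simple and undirected. For $C\subseteq V(G)$, we let $\dist_G(z,C)$ be the least distance from $z$ to a vertex of $C$, which is $\infty$ if $C=\emptyset$. We put $B_G(C,\beta)=\{z:\dist_G(z,C)\le\beta\}$. Subscripts on $\cO$ list the objects on which the hidden constant may depend. An \emph{$r$-grid model} in a graph is a family of disjoint, non-empty, connected vertex sets $L_x$, $x\in[r]^2$, called \emph{cells}, such that an edge joins $L_x$ and $L_y$ whenever $\|x-y\|_1=1$. The cell $L_x$ is \emph{inner} if $x\in\{2,\dots,r-1\}^2$.

\paragraph*{Tree decompositions.} We use nice tree decompositions with leaf, introduce vertex, introduce edge, forget and join nodes \citep{Cygan}. The root and leaf bags are empty, and each edge is introduced once. For a decomposition of a graph $Q$, we denote the bag at node $t$ by $X_t$, and the graph of all vertices and edges introduced at or below $t$ by $Q_t$. A nice decomposition of width $\cO(\tw(Q)+1)$ and polynomial size can be found in time $2^{\cO(\tw(Q))}|V(Q)|^{\cO(1)}$ \citep{BDDFLP}.

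\paragraph*{Flat walls.} Take the grid on $[2r+2]\times[r+1]$, delete the edges between $(x,y)$ and $(x,y+1)$ with $x+y$ odd, and delete the vertices of degree one. A subdivision of this graph is a \emph{wall of height $r$}. Its \emph{perimeter} is its outer cycle, and its four \emph{corners} are the ends of its first and last rows. The \emph{compass} of a wall in a graph $F$ is induced by the perimeter $P$ together with the component of $F-V(P)$ that contains the rest of the wall. The wall is \emph{flat} if its compass has no two disjoint paths that join the two pairs of diagonally opposite corners. We use the Flat Wall Theorem of \citet{RS} with a linear bound on the treewidth.

\begin{theorem}[\citealp{GT}]\label{thm:flat}
For every graph $H$ there is an integer $c\ge1$ such that, for every $r\ge2$, every $H$-minor-free graph $F$ with $\tw(F)>cr$ has a set $Y$ of at most $c$ vertices for which $F-Y$ contains a flat wall of height $r$.
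\end{theorem}

\paragraph*{Weak reachability.} Given a linear order on $V(F)$, let $R(x)$ be the set of vertices $s$ such that $s$ is the least vertex on some $x$--$s$ path of length at most $\beta$.

\begin{theorem}[\citealp{HOQRS}]\label{thm:wcol}
For $h\ge4$, every $K_h$-minor-free graph has a linear order in which $|R(x)|\le\binom{\beta+h-2}{h-2}(h-3)(2\beta+1)$ for all $x$.
\end{theorem}

\paragraph*{Sunflowers.} A sunflower with core $K$ is a family of sets any two of which intersect exactly in $K$. Every family of more than $s!\,q^s$ sets of size at most $s$ contains a sunflower with $q+1$ members \citep{ER}.

\section{Preliminary Results and Observations}

We first reduce the four problems to one task. We then describe compact and strongly compact bundles in a common language.

\subsection{Sufficient Sets of Records}

An allocation $\pi'$ \emph{extends} $\pi$ if $\pi(i)\subseteq\pi'(i)$ for all $i$. For $I\subseteq[n]^2$, the \emph{$I$-record} of $\pi$ consists of the number of allocated items and the values $v_i(\pi(j))$ for $(i,j)\in I$. There are at most $(m+1)(W+1)^{|I|}$ such records. A set of $I$-records is \emph{sufficient} if
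\begin{itemize}
\item each of its members is the record of a feasible allocation, and
\item every feasible allocation has a feasible extension whose record is in the set.
\end{itemize}

\begin{lemma}\label{lem:records}
Each of the four problems can be solved by computing sufficient sets of $I$-records for at most $n+1$ sets $I$ of size $\nu$, and spending $W^{\cO(\nu)}m^{\cO(1)}$ additional time.
\end{lemma}
\begin{proof}
Extending an allocation lowers no bundle value. Hence a sufficient set for $I=\{(i,i):i\in[n]\}$ tells us whether a feasible allocation meets given lower bounds on the utilities. This solves \Prop. For the same reason, $\mms_i$ is the maximum of $\min_j v_i(\pi(j))$ over the records in a sufficient set for $I=\{i\}\times[n]$. Using these shares as the lower bounds solves \MMS.

Now let $I=[n]^2$. The record of an allocation shows whether it is envy-free and whether it is complete. A complete allocation has no proper extension, so the records of all complete feasible allocations are in the sufficient set. This solves \CEF.

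For \POEF, compute the utility vectors of all allocations, without the feasibility constraint, by adding the items one at a time. This takes time $W^{\cO(n)}m$ and lets us test Pareto-optimality from a record. An item left unallocated by a Pareto-optimal allocation has value zero for every agent. Thus every extension of a Pareto-optimal envy-free allocation is again Pareto-optimal and envy-free, and it is enough to search the sufficient set.
\end{proof}

\subsection{Compact Allocations of Radius at Most One}

\begin{observation}\label{obs:small}
In the compact setting with $\beta\le1$, the four problems can be solved on all graphs in time $m^{\cO(\alpha n)}W^{\cO(\nu)}$.
\end{observation}
\begin{proof}
Try all disjoint sets of centres $C_1,\dots,C_n$ of size at most $\alpha$. As $\beta\le1$, a bundle $B\supseteq C_i$ is compact with centres $C_i$ exactly when $B\subseteq B_G(C_i,\beta)$. The choices for the other items are therefore independent. Adding these items one at a time gives the records of all feasible allocations, and Lemma~\ref{lem:records} applies.
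\end{proof}

\subsection{Hubs and Patterns}

Let $D=\{0,1,\dots,\beta,\infty\}$. Write $\tr{x}=x$ if $x\le\beta$ and $\tr{x}=\infty$ otherwise. In a graph $F$, a vertex $s$ \emph{serves} a pair $(x,y)$ if $\dist_F(x,s)+\dist_F(s,y)\le\beta$.

\begin{lemma}\label{lem:hubs}
There is a computable function $\eta$ with the following property. Let $F$ be $K_h$-minor-free, $h\ge4$, and let the vertices of $X\subseteq V(F)$ be pairwise within distance $\beta$ in $F$. Then there is a set $S\subseteq V(F)$ with $|S|\le\eta(h,\beta)$ such that every pair in $X\times X$ is served by a vertex of $S$.
\end{lemma}
\begin{proof}
Take the order of Theorem~\ref{thm:wcol}, and let $c$ be its bound on $|R(x)|$. Each pair $(x,y)\in X\times X$ is served by a vertex of $R(x)\cap R(y)$, namely the least vertex on a shortest $x$--$y$ path.

Start with $S=\emptyset$. In step $t$, choose a pair $(x_t,y_t)\in X\times X$ that no vertex of $S$ serves, and add $R_t=R(x_t)\cup R(y_t)$ to $S$. Stop when there is no such pair. The sets $R_t$ are distinct, since $R_t$ contains a vertex serving $(x_t,y_t)$ and the earlier sets do not.

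Put $q=(\beta+2)^{2c}$, and suppose that there are more than $(2c)!\,q^{2c}$ steps. Then $q+1$ of the sets $R_t$ form a sunflower with a core $K$ of size at most $2c$. Two of their indices, $t<u$, satisfy $\tr{\dist_F(y_t,s)}=\tr{\dist_F(y_u,s)}$ for all $s\in K$. The pair $(x_u,y_t)$ is served by some
\[
s\in R(x_u)\cap R(y_t)\subseteq R_u\cap R_t=K.
\]
Then $s$ also serves $(x_u,y_u)$. But $s$ belonged to $S$ after step $t$, a contradiction. So we may take $\eta(h,\beta)=2c\,(2c)!\,q^{2c}$.
\end{proof}

Order $D^k$ coordinatewise. A \emph{pattern of dimension $k$} is a downward closed set $A\subseteq D^k$ that does not contain $(\infty,\dots,\infty)$. Given a bundle $B$ and \emph{hub sets} $C^1,\dots,C^k\subseteq B$, the \emph{profile} of $z\in B$ is
\[
\bigl(\tr{\dist_{G[B]}(z,C^j)}\bigr)_{j\in[k]}.
\]
We say that $B$ \emph{obeys $A$ with capacity $a$} if there are hub sets, each of size at most $a$, for which all vertices of $B$ have their profiles in $A$.

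\begin{observation}\label{obs:pattern}
$G[B]$ is $(\alpha,\beta)$-compact if and only if $B$ obeys the one-dimensional pattern $\{0,\dots,\beta\}$ with capacity $\alpha$.
\end{observation}

Call a subset of $D^k$ \emph{tight} if for any two of its members $p,p'$, possibly equal, there is a $j$ with $p_j+p'_j\le\beta$. Call a pattern \emph{admissible} if it is a union of $\alpha$ tight sets.

\begin{lemma}\label{lem:pattern}
Let $G$ be $K_h$-minor-free, $h\ge4$, and let $k=\alpha\cdot\eta(h,\beta)$. Then $G[B]$ is strongly $(\alpha,\beta)$-compact if and only if $B$ obeys some admissible pattern of dimension $k$ with capacity one.
\end{lemma}
\begin{proof}
Suppose that $B$ obeys such a pattern. If the profiles $p,p'$ of two vertices satisfy $p_j+p'_j\le\beta$, then the unique vertex of $C^j$ serves this pair in $G[B]$. So the vertices with profiles in one tight set are pairwise within distance $\beta$ in $G[B]$, and $\alpha$ such sets of vertices cover $B$.

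Conversely, let $B=V_1\cup\dots\cup V_\alpha$ witness strong compactness. Apply Lemma~\ref{lem:hubs} in $G[B]$ to each $V_s$. Use the resulting vertices as singleton hub sets, and add empty hub sets until there are $k$. The profiles of the vertices of each $V_s$ form a tight set. Its downward closure is also tight, and so it omits $(\infty,\dots,\infty)$. The union of these $\alpha$ closures is the required pattern.
\end{proof}

\section{Strong NP-Hardness on 2-Apex Graphs}

Fix $\alpha\ge1$, and fix $\beta\ge2$ in the compact setting or $\beta\ge4$ in the strong setting. To treat both settings at once, put $\rho=\beta$ in the former and $\rho=\lfloor\beta/2\rfloor$ in the latter, so that $\rho\ge2$. An isolated vertex of a bundle uses up one of its $\alpha$ centres, or one of its $\alpha$ covering sets. This gives the following.

\begin{observation}\label{obs:isolated}
Let a bundle consist of $\alpha-1$ isolated vertices of $G$ and a non-empty set $B$ of other vertices. If $G[B]$ has radius at most $\rho$, then the bundle is feasible. If the bundle is feasible, then $G[B]$ is connected and has diameter at most $2\rho+1$.
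\end{observation}

\subsection{Proportionality and Envy-Freeness}

\begin{theorem}\label{thm:hard}
Let $\alpha\ge1$, and let $\beta\ge2$ in the compact setting or $\beta\ge4$ in the strong setting. Then \Prop, \CEF\ and \POEF\ are strongly \NP-hard on 2-apex graphs, even for two agents with identical valuations.
\end{theorem}
\begin{proof}
We reduce from \textsc{Planar Vertex Cover} \citep{GJS}. We are given a planar graph $F$ with $s$ vertices and $e$ edges and an integer $\kappa\in[s]$, and we ask for a vertex cover of size exactly $\kappa$. To obtain $G$, subdivide each edge of $F$ once, add two vertices $a_1,a_2$ adjacent to all the original vertices, and add $2(\alpha-1)$ isolated vertices. This graph is 2-apex. Put
\[
S=s(e+1)+e,\qquad T=\kappa(e+1)+e,\qquad M=S+1.
\]
Both agents value a subdivision vertex at $1$, an original vertex at $e+1$, the vertex $a_1$ at $M-T$, the vertex $a_2$ at $T+1$, and an isolated vertex at $3M$. All values are positive and polynomially bounded. The component of $a_1$ and $a_2$ is worth $2M$, and half the total value is $M+3M(\alpha-1)$.

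With identical positive values, Pareto-optimality is the same as completeness. So each of the three problems asks for a feasible allocation in which both bundles are worth exactly half the total.

Given a vertex cover of size $\kappa$, give agent~1 the cover, all subdivision vertices and $a_1$. Give agent~2 the other original vertices and $a_2$. Both sets are worth $M$ and induce graphs of radius at most two. Adding $\alpha-1$ isolated vertices to each gives the required allocation.

Conversely, take such an allocation. A bundle with fewer than $\alpha-1$ isolated vertices is worth less than half the total. So each bundle has exactly $\alpha-1$ of them, and its remainder is connected and worth $M$. Since $a_1$ and $a_2$ together are worth $M+1$, they lie in different bundles. If the bundle of $a_1$ has $x$ original vertices and $y$ subdivision vertices, then $x(e+1)+y=T$ and $0\le y\le e$. Hence $x=\kappa$ and $y=e$. By connectivity, each subdivision vertex has a neighbour in this bundle. Its $\kappa$ original vertices thus form a vertex cover.
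\end{proof}

\begin{remark}\label{rem:exact}
Take $\alpha=1$ and delete $a_2$, leaving an apex graph. A bundle worth $M$ must contain $a_1$, so the same argument shows that a feasible bundle worth exactly $M$ exists if and only if the vertex cover does. Unless $\Pol=\NP$, we therefore cannot list the records of \emph{all} feasible allocations of an apex graph in pseudo-polynomial time, even for one agent.
\end{remark}

\subsection{Maximin Fairness}

With identical valuations a maximin fair allocation always exists, so \MMS\ needs a different reduction.

\begin{theorem}\label{thm:hardmms}
Let $\alpha\ge1$, and let $\beta\ge2$ in the compact setting or $\beta\ge4$ in the strong setting. Then \MMS\ is strongly \NP-hard on 2-apex graphs, even for two agents.
\end{theorem}
\begin{proof}
We reduce from \textsc{Planar Monotone 3-SAT} \citep{BK}. The formula has a planar variable--clause incidence graph. Its clauses form a set $\mathcal C_1$ of clauses with only positive literals and a set $\mathcal C_2$ of clauses with only negative literals. We may assume that $s_i=|\mathcal C_i|\ge1$ for $i=1,2$.

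Start with the incidence graph, and add vertices $a_1,a_2$ adjacent to all variables. Join $a_1$ to $a_2$ by a new path of length $6\rho$. Name its vertices at positions $\rho,2\rho,\dots,5\rho$, counted from $a_1$, as
\[
r_1,\quad b_2,\quad q,\quad b_1,\quad r_2.
\]
At each $x\in\{a_1,a_2,b_1,b_2\}$, attach a pendant path of length $\rho$ ending in a vertex $x^*$. Finally, add $2(\alpha-1)$ isolated vertices. The resulting graph $G$ becomes planar when $a_1$ and $a_2$ are deleted.

For $i=1,2$, put
\[
X_i=\{a_i^*,r_i\}\cup\mathcal C_i,\qquad Y_i=\{b_i^*,q,r_{3-i}\},
\]
and let $K=s_1+s_2+2$. Agent $i$ values $a_i^*$ and $b_i^*$ at $K$ each, the vertices of $\{r_1,r_2\}\cup\mathcal C_i$ at $1$ each, the vertex $q$ at $s_i$, each isolated vertex at $4K$, and all other vertices at zero. Thus $v_i(X_i)=v_i(Y_i)=T_i$, where $T_i=K+s_i+1<2K$. Half her total value is $\mu_i=T_i+4K(\alpha-1)$.

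We claim that $\mms_i=\mu_i$. Clearly $\mms_i\le\mu_i$. For a set $U$ of variables, let $\widehat X_i(U)$ consist of $U$, $\mathcal C_i$, and the paths of length $\rho$ from $a_i$ to $a_i^*$ and to $r_i$. If $U$ meets every clause in $\mathcal C_i$, this set induces a graph of radius at most $\rho$. So does the union $\widehat Y_i$ of the three paths of length $\rho$ from $b_i$ to the vertices of $Y_i$. Let $U$ contain all variables, and add $\alpha-1$ isolated vertices to each of the disjoint sets $\widehat X_i(U)$ and $\widehat Y_i$. This gives two feasible bundles worth $\mu_i$ to agent $i$, and proves the claim.

If the formula is satisfiable, let $U_1$ and $U_2$ be the true and the false variables of a satisfying assignment. The sets $\widehat X_1(U_1)$ and $\widehat X_2(U_2)$ are disjoint. With $\alpha-1$ isolated vertices each, they form a feasible maximin fair allocation.

Conversely, take a feasible maximin fair allocation. Each agent needs at least $\alpha-1$ isolated vertices, so each has exactly that many. The remainder $B_i$ of agent $i$'s bundle satisfies $v_i(B_i)\ge T_i$, and $G[B_i]$ is connected with diameter at most $2\rho+1$. As $2(s_i+1)<T_i$, the set $B_i$ contains $a_i^*$ or $b_i^*$.

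In $G$, every vertex of $Y_i$ is at distance at least $\rho+2$ from $a_i$, and every vertex of $X_i$ is at distance at least $2\rho\ge\rho+2$ from $b_i$. The corresponding distances from $a_i^*$ and $b_i^*$ are at least $2\rho+2$. Hence $B_i$ is disjoint from one of $X_i,Y_i$, and to be worth $T_i$ it must contain the whole of the other. But $Y_i$ meets both $X_{3-i}$ and $Y_{3-i}$. It follows that $B_1\supseteq X_1$ and $B_2\supseteq X_2$. By connectivity, every clause in $\mathcal C_i$ has a variable in $B_i$. Setting exactly the variables in $B_1$ to true satisfies the formula.
\end{proof}

\section{Contracting the Item Graph to Bounded Treewidth}

This section contains the structural part of our algorithm. A set $C\subseteq V(F)$ \emph{robustly $\ell$-dominates} a graph $F$ if, for every $X\subseteq V(F)$ with $|X|\le1$, every vertex of $F-X$ has a path of length at most $\ell$ to $C\setminus X$ in $F-X$. We show that a small set of this kind bounds the treewidth when a 2-apex minor is excluded. We then show how to obtain robust domination by contractions.

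\subsection{Treewidth of a Robustly Dominated Graph}

A \emph{jump} of a grid model is a path from an inner cell $L_x$ to a cell $L_y$ with $\|x-y\|_\infty\ge2$ that has no internal vertex in any cell. The next lemma restates flatness in the form that we need.

\begin{lemma}\label{lem:jump}
Let $H$ and $c$ be as in Theorem~\ref{thm:flat}, and let $r\ge3$. Every $H$-minor-free graph $F$ with $\tw(F)>cr$ has a set $Y$ of at most $c$ vertices such that $F-Y$ has an $r$-grid model without jumps.
\end{lemma}
\begin{proof}
Take a flat wall of height $r-1$ in $F-Y$. Let $L_{(i,j)}$ consist of those of $(2i-1,j)$ and $(2i,j)$ that belong to the wall, and put the interior of each subdivided edge into the cell of one of its ends. This is an $r$-grid model in the wall that covers all its vertices. The corners lie in the four corner cells, and the inner cells avoid the perimeter.

Suppose that $F-Y$ has a jump from an inner cell $L_x$ to a cell $L_y$. It starts off the perimeter and its interior avoids the wall, so it lies in the compass. By the symmetries of the square grid, we may assume that $y_1\ge x_1+2$ and $y_2\ne r$. Put $b=x_1+1$, and consider the grid path that runs in straight segments through $(1,1)$, $(b,1)$, $(b,r)$ and $(r,r)$. It avoids the two rectangles
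\[
\{1,\dots,b-1\}\times\{2,\dots,r\}\quad\text{and}\quad\{b+1,\dots,r\}\times\{1,\dots,r-1\}.
\]
The first contains $x$ and $(1,r)$, and the second contains $y$ and $(r,1)$. So the cells of the grid path connect one pair of opposite corners, while the cells of the rectangles and the jump connect the other pair disjointly. This contradicts flatness.
\end{proof}

\begin{lemma}\label{lem:robust}
Let $H$ be a 2-apex graph. If an $H$-minor-free graph $F$ is robustly $\ell$-dominated by a non-empty set $C$, then $\tw(F)=\cO_H\bigl((\ell+1)\sqrt{|C|}\bigr)$.
\end{lemma}
\begin{proof}
Let $J_h$ be the $h\times h$ grid with two extra vertices adjacent to all grid vertices. Every planar graph is a minor of a grid, and a spare grid vertex can be contracted to make the two extra vertices adjacent. So we can fix $h\ge2$ such that $H$ is a minor of $J_h$. With $c$ as in Theorem~\ref{thm:flat}, put
\[
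s=h^{c^2},\qquad t=s\bigl(\lfloor\sqrt{|C|}\rfloor+1\bigr),\qquad r=(2\ell+3)t.
\]
We show that $\tw(F)\le cr$. Suppose otherwise, and take $Y$ and an $r$-grid model from Lemma~\ref{lem:jump}.

Divide the model into $t\times t$ square blocks of side $2\ell+3$. In each block choose a vertex $z$ of the central cell, and let $N_z$ be the ball of radius $\ell$ around $z$ in $F-Y$. When a path of $F-Y$ leaves an inner cell, the index of the next cell it visits differs by at most one in each coordinate. Consequently, the only cells that $N_z$ meets are inner cells of its own block. Moreover, the balls of different blocks are disjoint. Otherwise their union would contain a path of length at most $2\ell$ between two central cells that meets only inner cells, whereas the indices of those central cells are at least $2\ell+3$ apart. Thus, by merging the cells of each block with its ball, we get a $t$-grid model in $F-Y$.

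At most $|C|$ of the balls meet $C$, and the $t\times t$ grid contains more than $|C|$ disjoint $s\times s$ subgrids. Choose one of these in which no ball meets $C$, and consider any of its balls $N_z$. There is a path of length at most $\ell$ from $z$ to $C$ in $F$, and it must meet $Y$. Its first vertex $y$ in $Y$ has a neighbour in $N_z$. By robust domination there is also such a path avoiding $y$, which gives a second vertex $y'\in Y$ with a neighbour in $N_z$. Colour the block of $z$ by $\{y,y'\}$. This colours an $s\times s$ grid with at most $c^2$ colours.

If a grid of side $h^j$ is coloured with at most $j\ge1$ colours, then it has an $h$-grid model whose cells all contain one common colour. For $j=1$ this is clear. For $j>1$, split the grid into $h\times h$ subgrids of side $h^{j-1}$. Either they all contain the $j$th colour, or induction applies to one that does not.

Apply this with $j=c^2$, and let $\{y,y'\}$ be the common colour. We get an $h$-grid model in $F-Y$ in which every cell has neighbours $y$ and $y'$. So $J_h$, and hence $H$, is a minor of $F$, a contradiction.
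\end{proof}

\subsection{Zones and Gates}

A \emph{zoning} of a graph $F$ is a pair of maps $g:V(F)\to V(F)$ and $\delta:V(F)\to\mathbb Z_{\ge0}$ such that
\begin{itemize}
\item $\delta(z)=0$ if and only if $g(z)=z$, and
\item if $\delta(z)>0$, then $z$ has a neighbour $w$ with $g(w)=g(z)$ and $\delta(w)=\delta(z)-1$.
\end{itemize}
A vertex $u$ with $g(u)=u$ is a \emph{gate}, and $Z_u=g^{-1}(u)$ is its \emph{zone}. By the two conditions, the zones are connected and partition $V(F)$. The \emph{quotient} is the minor of $F$ obtained by contracting each zone into its gate.

A zoning \emph{respects} $C\subseteq V(F)$ if every path of length at most $\beta$ from a vertex $z$ to a vertex of $C$ contains $g(z)$, and reaches it after at least $\delta(z)$ edges. The \emph{trivial} zoning, in which every vertex is a gate, respects every set.

\begin{lemma}\label{lem:zones}
Let $\emptyset\ne C\subseteq V(G)$ and $G_C=G[B_G(C,\beta)]$. In polynomial time we can compute a zoning of $G_C$ that respects $C$, such that all vertices of $C$ are gates and $C$ robustly $2\beta$-dominates the quotient.
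\end{lemma}
\begin{proof}
We work in $G_C$. Put $d(z)=\dist_{G_C}(z,C)$, so that $d(z)\le\beta$. A \emph{route} from $z$ is a walk of length at most $d(z)+\beta$ from $z$ to a vertex of $C$. Routes have two properties.
\begin{enumerate}
\item[(a)] A suffix of a route is a route. Indeed, if a route from $z$ is at $w$ after $j$ steps, then its remaining length is at most $d(z)+\beta-j\le d(w)+\beta$.
\item[(b)] If $w$ lies on a shortest path $P$ from $z$ to $C$, then following $P$ to $w$ and continuing along a route from $w$ gives a route from $z$. This holds because the first part has length $d(z)-d(w)$.
\end{enumerate}
Say that $u$ \emph{guards} $z$ if every route from $z$ contains $u$. This can be tested by breadth-first search in $G_C-u$. Every vertex guards itself. The guards of $z$ all lie on any one shortest path from $z$ to $C$, so their values of $d$ are distinct. Let $g(z)$ be the guard with the least value of $d$, and put $\delta(z)=d(z)-d(g(z))$. Then $\delta(z)=0$ exactly when $g(z)=z$, and this is the case for all $z\in C$.

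Each vertex $u=g(z)$ is guarded only by itself. For if $x$ guards $u$, then $x$ guards $z$ by (a), and so $d(x)\ge d(u)$. Since $x$ lies on a shortest path from $u$ to $C$, we get $x=u$.

Now let $u=g(z)\ne z$, let $P$ be a shortest path from $z$ to $C$, and let $w$ be its second vertex. By (b), $u$ guards $w$. Hence $g(w)$ lies on $P$, at $u$ or after it. For any $x$ after $u$ on $P$, some route from $u$ avoids $x$, and by (b) it extends to a route from $w$ that avoids $x$. So $g(w)=u$ and $\delta(w)=\delta(z)-1$. We have shown that $(g,\delta)$ is a zoning.

A path of length at most $\beta$ from $z$ to $C$ is a route, so it contains $g(z)$. It needs at least $d(z)-d(g(z))$ edges to get there. Thus the zoning respects $C$.

Finally, every route has length at most $2\beta$, so it projects to a walk of length at most $2\beta$ in the quotient. Let $u$ and $x$ be distinct gates. Some route from $u$ avoids $x$. This route avoids all of $Z_x$, because by (a) a route that visits $Z_x$ must contain $x$. Its projection therefore leads from $u$ to $C$ and avoids $x$, as required.
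\end{proof}

\section{Fair Division of Graphs Excluding a 2-Apex Minor}

We now state our algorithmic results. Recall that the valuations are additive with non-negative integer values, and that $\nu=n$ for \Prop\ and \MMS, and $\nu=n^2$ for \CEF\ and \POEF.

\begin{theorem}\label{thm:main}
Let $H$ be a 2-apex graph, $\alpha\ge1$ and $\beta\ge0$. On $H$-minor-free graphs, each of the four problems can be solved in time
\[
(n(\beta+2))^{\cO_H((\beta+1)\sqrt{\alpha n})}\cdot m^{\cO(\alpha n)}\cdot W^{\cO(\nu)}
\]
in the compact setting, and in time $m^{\cO_{H,\alpha,\beta}(n)}\cdot W^{\cO(\nu)}$ in the strong setting.
\end{theorem}

With Theorems~\ref{thm:hard} and~\ref{thm:hardmms}, this gives the dichotomy.

\begin{corollary}\label{cor:dich}
Fix a minor-closed class $\mathcal F$, one of the four problems, and $\alpha\ge1$. Fix $\beta\ge2$ in the compact setting or $\beta\ge4$ in the strong setting, and let the values be written in unary. If $\mathcal F$ omits some 2-apex graph, then the problem is solvable on $\mathcal F$ in polynomial time for every fixed number of agents. Otherwise it is \NP-hard on $\mathcal F$ for two agents.
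\end{corollary}

The same dynamic program also improves~\eqref{eq:old}.

\begin{theorem}\label{thm:tw}
Let $\alpha\ge1$ and $\beta\ge0$. On graphs of treewidth $\tw$, each of the four problems can be solved in time
\[
(n(\beta+2))^{\cO(\tw+1)}\cdot(\alpha+1)^{\cO(n)}\cdot W^{\cO(\nu)}\cdot m^{\cO(1)}
\]
in the compact setting, and in time $f(\tw,\alpha,\beta)^n\cdot W^{\cO(\nu)}\cdot m^{\cO(1)}$ in the strong setting. Here $f$ is computable and the hidden constants are absolute.
\end{theorem}

We derive both theorems from the next lemma. Given patterns $A_1,\dots,A_n$ of dimension $k$ and a capacity $a\ge1$, call an allocation \emph{obedient} if each $\pi(i)$ obeys $A_i$ with capacity $a$. Call it \emph{compatible} with a zoning if, in addition, the hub sets $C_i^1,\dots,C_i^k\subseteq\pi(i)$ that witness this can be chosen so that the zoning respects $\bigcup_{i,j}C_i^j$.

\begin{lemma}\label{lem:dp}
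Suppose that we are given an induced subgraph $F$ of $G$, a zoning of $F$ with quotient $Q$, patterns $A_1,\dots,A_n$ of dimension $k$, a capacity $a\ge1$, and $I\subseteq[n]^2$. In time
\[
(n(\beta+2)^k)^{\cO(\tw(Q)+1)}\cdot(a+1)^{\cO(nk)}\cdot W^{\cO(|I|)}\cdot m^{\cO(1)}
\]
we can compute a set of $I$-records of obedient allocations of $F$, such that every compatible allocation of $F$ has an obedient extension whose record is in the set.
\end{lemma}

\paragraph*{Outline of the algorithm.} We label each gate with an owner and with upper bounds on its distances to her hub sets. The label determines which items of the zone she receives. Whether the labels are consistent can be checked along the edges of $Q$, so a dynamic program on $Q$ finds all the resulting records.

\paragraph*{Valid labellings.} A \emph{labelling} $\lambda$ gives each gate either the label $\bot$ or a label $(i,p)$ with $i\in[n]$ and $p\in A_i$. It defines an allocation $\pi_\lambda$ as follows. If $\lambda(u)=\bot$, no item of $Z_u$ is allocated. If $\lambda(u)=(i,p)$, then for $z\in Z_u$ we put
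\[
p_\lambda(z)=\bigl(\tr{p_j+\delta(z)}\bigr)_{j\in[k]}.
\]
We give $z$ to agent $i$ if $p_\lambda(z)\in A_i$, and leave it unallocated otherwise. In particular, $u$ itself goes to agent $i$.

A gate $u$ with label $(i,p)$ \emph{demands} every coordinate $j$ with $0<p_j\le\beta$. Another gate $u'$ \emph{supplies} this demand if $u$ has a neighbour $w\in Z_{u'}$ in $F$ with $w\in\pi_\lambda(i)$ and $p_\lambda(w)_j<p_j$. This requires $uu'\in E(Q)$, and it depends only on $u$, $u'$ and their two labels. Gates labelled $\bot$ demand nothing. The labelling is \emph{valid} if
\begin{enumerate}
\item[(V1)] every demand is supplied, and
\item[(V2)] for all $i\in[n]$ and $j\in[k]$, at most $a$ gates have a label $(i,p)$ with $p_j=0$.
\end{enumerate}

\begin{lemma}\label{lem:sound}
If $\lambda$ is valid, then $\pi_\lambda$ is obedient.
\end{lemma}
\begin{proof}
Fix $i$, put $B=\pi_\lambda(i)$, and let $C^j$ be the set of gates with a label $(i,p)$ such that $p_j=0$. Then $C^j\subseteq B$, and $|C^j|\le a$ by (V2). We claim that $\dist_{F[B]}(z,C^j)\le p_\lambda(z)_j$ for all $z\in B$. We use induction on $p_\lambda(z)_j$, which we may assume to be finite.

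If it is zero, then $z\in C^j$. Otherwise it suffices to find a neighbour $w\in B$ of $z$ with $p_\lambda(w)_j<p_\lambda(z)_j$. If $z$ is a gate, (V1) provides one. If not, take a neighbour $w$ in the same zone with $\delta(w)=\delta(z)-1$. Then $p_\lambda(w)\le p_\lambda(z)$, with strict inequality in coordinate $j$, and $w\in B$ because $A_i$ is downward closed. This proves the claim.

The profile of each $z\in B$ is thus at most $p_\lambda(z)\in A_i$, and so it belongs to $A_i$.
\end{proof}

\begin{lemma}\label{lem:complete}
For every compatible allocation $\pi$ of $F$, there is a valid labelling $\lambda$ such that $\pi_\lambda$ extends $\pi$.
\end{lemma}
\begin{proof}
Fix hub sets $C_i^j$ that witness compatibility, and let $q(z)\in A_i$ be the profile of $z\in\pi(i)$. Label each gate $u\in\pi(i)$ by $(i,q(u))$, and each unallocated gate by $\bot$. A gate $u\in\pi(i)$ with $q(u)_j=0$ lies in $C_i^j$, so (V2) holds.

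Let $z\in\pi(i)$. By the definition of a pattern, $q(z)$ has a finite coordinate. For each finite coordinate $j$, take a shortest path from $z$ to $C_i^j$ in $F[\pi(i)]$. Its length is at most $\beta$, so it passes through $g(z)$ after at least $\delta(z)$ edges. Therefore
\[
g(z)\in\pi(i)\qquad\text{and}\qquad q(g(z))_j+\delta(z)\le q(z)_j.
\]
It follows that $p_\lambda(z)\le q(z)$, and hence $z\in\pi_\lambda(i)$. So $\pi_\lambda$ extends $\pi$.

Finally, suppose that a gate $u\in\pi(i)$ demands $j$. Let $w$ be the second vertex on a shortest path from $u$ to $C_i^j$ in $F[\pi(i)]$. Then $w\in\pi_\lambda(i)$ and $p_\lambda(w)_j\le q(w)_j<q(u)_j$. This inequality rules out $w\in Z_u$, so $g(w)$ supplies the demand. Thus (V1) holds.
\end{proof}

\paragraph*{States of the DP.} The \emph{weight} of a labelled gate $u$ is the following non-negative integer vector. It contains the $I$-record of the restriction of $\pi_\lambda$ to $Z_u$. For each $(i,j)\in[n]\times[k]$ it also contains a counter, equal to one if $u$ has a label $(i,p)$ with $p_j=0$, and to zero otherwise. The weight depends only on $u$ and its label. The total weight of all gates consists of the record of $\pi_\lambda$ and the numbers bounded in (V2). Let $\Omega$ be the set of vectors of this form with at most $m$ items, values at most $W$, and counters at most $a$.

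Compute a nice tree decomposition of $Q$ of width $\tau=\cO(\tw(Q)+1)$. A \emph{state} at a node $t$ is a triple $(\lambda,\sigma,\omega)$, where $\lambda$ labels $X_t$, the map $\sigma$ assigns a subset of $[k]$ to each gate in $X_t$, and $\omega\in\Omega$. The state is \emph{realisable} if $\lambda$ extends to a labelling of $V(Q_t)$ such that
\begin{itemize}
\item all demands of the gates in $V(Q_t)\setminus X_t$ are supplied along edges of $Q_t$;
\item for $u\in X_t$, the demands of $u$ supplied along edges of $Q_t$ are exactly those in $\sigma(u)$; and
\item the gates in $V(Q_t)\setminus X_t$ have total weight $\omega$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, it is enough to compute the records of $\pi_\lambda$ over all valid $\lambda$. These are exactly the records in the realisable states of the root. We generate the realisable states of each node from those of its children. A triple with $\omega\notin\Omega$ is discarded, which is safe because weights are non-negative.

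\smallskip\noindent\emph{Case 1: leaf node.} The only realisable state has empty $\lambda$ and $\sigma$, and $\omega=0$.

\smallskip\noindent\emph{Case 2: forget node.} Let $u$ be forgotten. All edges at $u$ have been introduced. Keep the states in which $\sigma(u)$ contains every demand of $u$, add the weight of $u$ to $\omega$, and remove $u$ from $\lambda$ and $\sigma$.

\smallskip\noindent\emph{Case 3: introduce vertex node.} The new gate $u$ is isolated in $Q_t$. Extend each state by every possible label of $u$, with $\sigma(u)=\emptyset$.

\smallskip\noindent\emph{Case 4: introduce edge node.} For the new edge $uu'$, add to $\sigma(u)$ the demands of $u$ that $u'$ supplies, and vice versa. They can be found from the two labels in polynomial time.

\smallskip\noindent\emph{Case 5: join node.} For states $(\lambda,\sigma',\omega')$ and $(\lambda,\sigma'',\omega'')$ of the two children with the same $\lambda$, form $(\lambda,\sigma,\omega'+\omega'')$ with $\sigma(u)=\sigma'(u)\cup\sigma''(u)$. The graphs of the children share only the vertices of $X_t$, and every edge of $Q_t$ lies in one of them. So labellings of $Q_t$ correspond to pairs of labellings that agree on $X_t$, and no weight is counted twice.

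\smallskip
By induction, these rules generate exactly the realisable states. Each node has at most
\[
\bigl(2^k(1+n(\beta+2)^k)\bigr)^{\tau+1}\cdot(a+1)^{nk}\cdot(m+1)(W+1)^{|I|}
\]
states. The work at a node is at most quadratic in this number, up to a polynomial factor. The runtime follows.
\end{proof}

\subsubsection*{Consequences of the DP}

By a \emph{choice of patterns} we mean the following. In the compact setting there is one choice: $k=1$, $a=\alpha$, and $A_i=\{0,\dots,\beta\}$ for all $i$. In the strong setting, when $G$ is $K_h$-minor-free, we put $k=\alpha\cdot\eta(h,\beta)$ and $a=1$, and choose any admissible patterns $A_1,\dots,A_n$. There are at most $2^{n(\beta+2)^k}$ choices, and the admissible patterns can be listed in time depending only on $h$, $\alpha$ and $\beta$. By Observation~\ref{obs:pattern} and Lemma~\ref{lem:pattern}, an allocation is feasible if and only if it is obedient for some choice of patterns.

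\begin{proof}[Proof of Theorem~\ref{thm:main}]
The graph $G$ is $K_h$-minor-free for $h=\max\{4,|V(H)|\}$. For each choice of patterns and each non-empty $C\subseteq V(G)$ with $|C|\le akn$, apply Lemma~\ref{lem:dp} to $G_C$ with the zoning of Lemma~\ref{lem:zones}. Collect all the resulting records, together with the record of the empty allocation.

This set is sufficient. Its members are records of feasible allocations, because each $G_C$ is an induced subgraph of $G$. Conversely, let $\pi$ be a non-empty feasible allocation. It is obedient for some choice of patterns; let $C$ be the union of its hub sets. Every allocated item has a finite coordinate in its profile. Hence $C\neq\emptyset$, and $\pi$ is an allocation of $G_C$. The zoning respects $C$, so $\pi$ is compatible with it, and we have collected the record of a feasible extension of $\pi$.

Each quotient $Q$ is a minor of $G$, so it is $H$-minor-free. By Lemmas~\ref{lem:zones} and~\ref{lem:robust},
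\[
\tw(Q)=\cO_H\bigl((\beta+1)\sqrt{akn}\bigr).
\]
There are at most $m^{akn}$ sets $C$. In the compact setting we have $k=1$, $a=\alpha$ and $(\alpha+1)^n\le m^{\alpha n}$, so Lemmas~\ref{lem:dp} and~\ref{lem:records} give the stated runtime. In the strong setting $a=1$, and $k$ depends only on $H$, $\alpha$ and $\beta$. The number of choices of patterns and the first two factors in Lemma~\ref{lem:dp} are then $2^{\cO_{H,\alpha,\beta}(n)}$, which again gives the stated runtime.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tw}]
Compute a tree decomposition of $G$ of width $\tau=\cO(\tw+1)$. Then $G$ is $K_h$-minor-free for $h=\tau+4$. For each choice of patterns, apply Lemma~\ref{lem:dp} to $G$ with the trivial zoning. The quotient is $G$, and every obedient allocation is compatible, so no hubs need to be guessed. The union of the outputs is sufficient, and Lemma~\ref{lem:records} applies. In the compact setting there is a single choice of patterns, with $k=1$ and $a=\alpha$. In the strong setting $k$ is bounded by a computable function of $\tw$, $\alpha$ and $\beta$. Both runtimes follow.
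\end{proof}

In both theorems, a fair allocation can be recovered, when one exists, by tracing back through the states of the DP.

\section{Discussion}

Assuming $\Pol\ne\NP$, we have determined for all fixed $\alpha\ge1$ and $\beta\ge0$ the minor-closed classes on which the four compact fair division problems are pseudo-polynomial for every fixed number of agents. For $\beta\le1$ these are all classes, and for $\beta\ge2$ they are the classes that omit a 2-apex graph.

Two questions seem natural. In the strong setting our algorithms work for every $\beta$, but our reductions need $\beta\ge4$. Where is the boundary for $\beta\in\{2,3\}$? Also, we lowered the exponent of $W$ to $\cO(n)$ only for proportionality and maximin fairness. Is a quadratic exponent necessary for the two envy-free problems?

\end{document}
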